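\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Er}{E^{\mathrm{r}}}
\newcommand{\Ec}{E^{\mathrm{c}}}
\newcommand{\Et}{\tilde{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Optimal-order multiscale approximation of differential Riccati equations with diffusion coefficients that are rough in space and time}
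\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the differential Riccati equations of parabolic regulator problems with bounded input and output operators. The diffusion coefficient is symmetric, bounded and uniformly elliptic, but merely measurable in both space and time. We show that Galerkin projection onto a time-independent space can then fail however the space is chosen: for every dimension there is a coefficient for which all such spaces give an error of order one. We construct instead a moving multiscale space with $O(H^{-d})$ basis functions per time step of length $H^2$, from exactly solved local problems on patches of diameter $O(H\log H^{-1})$. It leads to a standard Riccati difference equation whose error in the $L^2$ operator norm is $O(H^2)$ at all times, apart from a rapidly decaying layer if there is a terminal cost. The error constant does not depend on the variations of the coefficient, on its upper bound (which enters the patch size), or on the horizon. When the full state is observed, the order is optimal among all approximations of this rank. Finally, for finitely many fixed outputs with weights in $H^1_0$ and no terminal cost, we prove that the $k$th eigenvalue of the Riccati operator is $O(k^{-3-4/d})$ and that this exponent is attained. The root-exponential decay known for time-independent coefficients is thus lost.
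\end{abstract}

\section{Introduction}
A linear quadratic regulator (LQR) problem asks for the input $u$ that keeps the output $y$ of a linear system small at the least expense. For a time-varying system
\begin{equation}\label{eq:state}
  \dot x = \Ac(t)x + \Bc(t)u, \qquad y = \Cc(t)x,
\end{equation}
started from $x(t)=v$ at time $t$, the expense is measured by
\begin{equation}\label{eq:cost}
  J_t(v,u) = \int_t^T \norm{y}_Z^2 + \norm{u}_U^2 \dd s + \big(\Gc x(T),x(T)\big).
\end{equation}
The usual weights on $y$ and $u$ have been absorbed into $\Cc$ and $\Bc$. The minimizer is the feedback $u=-\Bc^*Xx$, where $X$ solves the differential Riccati equation (DRE)
\begin{equation}\label{eq:DRE}
  -\dot X = \Ac^*X + X\Ac + \Cc^*\Cc - X\Bc\Bc^*X, \qquad X(T)=\Gc .
\end{equation}

We are interested in diffusion operators $\Ac(t)=\nabla\cdot\kappa(\cdot,t)\nabla$ on a domain in $\R^d$, with a coefficient $\kappa$ that varies on scales far below those on which a matrix equation can be solved. The classical finite element estimates for \eqref{eq:DRE}~\cite{KK} are of no use here, since their constants depend on the smoothness of $\kappa$. For time-independent $\kappa$, M\r{a}lqvist, Persson and Stillfjord~\cite{MPS} removed this dependence by projecting \eqref{eq:DRE} onto the space given by the localized orthogonal decomposition (LOD)~\cite{MP}. With $O(H^{-d})$ basis functions they obtained an operator-norm error of order $H^2(\log H^{-1}+(T-t)^{-1})$. Their approach rests on two facts. One fixed coarse space serves at all times, and the solution has low numerical rank. The second fact was made precise in~\cite{Stillfjord}: for analytic semigroups and finitely many outputs, the eigenvalues of $X(t)$ decay like $\e^{-c\sqrt k}$. The recent fully discrete analysis in~\cite{HSA} also concerns autonomous problems.

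The Riccati approach applies equally to time-varying systems, and low-rank solvers for such DREs are under active development~\cite{BBSS,MPSaak}. If the medium moves or switches rapidly, however, $\kappa$ is rough in time as well. There is then no semigroup and no spectral decomposition, and maximal regularity in $L^2$ may fail~\cite{BMV}. This paper determines what becomes of the two facts above when $\kappa$ is only measurable in space and time. Throughout, $\kappa$ is symmetric with eigenvalues in $[\alpha,\beta]$, the boundary conditions are of Dirichlet type, and $\Bc$ and $\Cc$ are bounded.

The first fact fails completely. For every $N$ there is a coefficient with values in $[1,3]$ such that the Galerkin error is bounded below by a fixed constant for \emph{every} time-independent space of dimension $N$, including spaces tailored to that coefficient (Theorem~\ref{thm:fixed}).

Our main result, Theorem~\ref{thm:main}, is that a space which moves with time restores the optimal order. We construct spaces of dimension $O(H^{-d})$, one for each time step of length $H^2$, and a matrix Riccati recursion on them whose solution satisfies
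\begin{equation}\label{eq:intro}
  \norm{X(t)-X_H(t)}_{\mathcal L(L^2)} \le C\Big(H^2 + \norm{\Gc}\big(1+(T-t)/H^2\big)^{-p}\Big), \qquad 0\le t\le T .
\end{equation}
Here $p\ge2$ may be prescribed arbitrarily. The spaces do not depend on $\Bc$, $\Cc$ or $\Gc$. They are obtained from local problems on patches of diameter $O(\sqrt\beta\, H\log H^{-1})$ and time windows of length $O(H^2\log H^{-1})$, which we assume to be solved exactly. Neither $C$ nor the bound on the dimension depends on the variations of $\kappa$, on $\beta$ or on $T$. For $\Gc=0$, the coarse feedback is optimal up to $O(H^4)$ when applied to the true system. If the full state is observed, no operator of rank $O(H^{-d})$ improves on the order $H^2$, for any $\kappa$.

The second fact survives in a weaker form. For $\Gc=0$ and finitely many time-independent outputs with weights in $H^1_0$, the eigenvalues of $X(t)$ are $O(k^{-3-4/d})$. The exponent cannot be improved, even for a single analytic weight (Theorems~\ref{thm:rank} and~\ref{thm:ranksharp}).

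We are not aware of earlier estimates for \eqref{eq:DRE} that are uniform over this class of coefficients, but several methods exist for the state equation. Owhadi and Zhang~\cite{OZ} use global caloric coordinates under a Cordes-type condition. Ljung, Maier and M\r{a}lqvist~\cite{LMM} prove first-order convergence of a space-time LOD method and control its localization a posteriori. Their correctors extend over several time steps, so the coarse model has memory. Closest to our construction is the work of Schleu\ss{} and Smetana~\cite{SS} and of Schleu\ss, Smetana and ter Maat~\cite{SSM}, who, following Babu\v{s}ka and Lipton~\cite{BL}, take singular functions of local transfer operators as basis functions. We borrow this idea. We also combine information from the past and from the future, as is done in time-varying balanced truncation~\cite{SR}. The error bounds for that method involve sums of the discarded Hankel singular values, which are not summable for distributed inputs and outputs when $d\ge2$.

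What is new in the construction is the use of all dyadic time lags at once, with tolerances that decrease in the lag. The volume contraction argument of Constantin and Foias~\cite{CF} shows that this costs only $O(H^{-d})$ functions in total. A discrete Volterra inequality then shows that the projected dynamics, which has no memory, reproduces the evolution operator with an error that decays like the $p$th power of the lag (Theorem~\ref{thm:state}). This estimate is of independent interest for the parabolic problem.

The paper is arranged as follows. Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:discr} defines the method. The error analysis is in Section~\ref{sec:errors}, and the matrix form of the method in Section~\ref{sec:matrix}. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:rank} the results on the rank. Section~\ref{sec:future} lists some open questions.

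\section{Setting}\label{sec:setting}
Let $\Omega\subset\R^d$, $d\ge1$, be open and bounded, with points denoted by $\xi$. The state space is $L^2=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $\norm{\cdot}$. The same symbol is used for operator norms. The control space $U$ and the observation space $Z$ are separable Hilbert spaces. We write $s_1\ge s_2\ge\dots$ for singular values, and $\lambda_1\le\lambda_2\le\dots$ for the Dirichlet eigenvalues of $-\Delta$ on $\Omega$. The operator $\Ac(t)$ is defined by the form $a(t;v,w)=\int_\Omega\kappa(\xi,t)\nabla v\cdot\nabla w\dd\xi$ on $H^1_0(\Omega)$.

\begin{assumption}\label{ass:data}
The coefficient $\kappa\colon\Omega\times\R\to\R^{d\times d}$ is measurable and symmetric, with eigenvalues in $[\alpha,\beta]$, where $0<\alpha\le\beta<\infty$. The operators $\Bc(t)\in\mathcal L(U,L^2)$ and $\Cc(t)\in\mathcal L(L^2,Z)$ are strongly measurable in $t$, with norms bounded by numbers that we denote by $\norm{\Bc}$ and $\norm{\Cc}$. The operator $\Gc\in\mathcal L(L^2)$ is self-adjoint and positive semidefinite.
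\end{assumption}

This assumption is in force throughout. A coefficient given only on $(0,T)$ may be extended in any admissible way.

For open $\omega\subset\Omega$ and $s\le t$, let $E_\omega(t,s)$ be the solution operator of $\dot x=\nabla\cdot\kappa\nabla x$ in $\omega$ with homogeneous Dirichlet conditions, in the weak sense of~\cite{Lions}. We let it act on $L^2(\Omega)$ by restriction to $\omega$ and extension by zero, and we write $E=E_\Omega$. These operators are contractions, and
\begin{equation}\label{eq:decay}
  \norm{E(t,s)}\le\e^{-\mu(t-s)}, \qquad \mu:=\alpha\lambda_1 .
\end{equation}
The adjoint $E_\omega(t,s)^*$ is the solution operator from $-t$ to $-s$ for the coefficient $\kappa(\xi,-\,\cdot\,)$. Every estimate that is uniform in $\kappa$ therefore has an adjoint counterpart. For $v\in H^1_0$ and $x=E(\cdot,s)v$ we have $\frac{\mathrm d}{\mathrm dt}\norm{x-v}^2=-2a(t;x,x-v)\le\frac12a(t;v,v)$, so that
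\begin{equation}\label{eq:short}
  \norm{E(t,s)v-v}^2\le\tfrac12\beta(t-s)\norm{\nabla v}^2 .
\end{equation}

The solution of \eqref{eq:DRE} is understood as the self-adjoint operator given by $(X(t)v,v)=\min_uJ_t(v,u)$. By~\cite{CP,Gibson}, it satisfies
\begin{equation}\label{eq:mild}
  X(t)=E(t',t)^*X(t')E(t',t)+\int_t^{t'}E(s,t)^*\big(\Cc^*\Cc-X\Bc\Bc^*X\big)(s)\,E(s,t)\dd s
\end{equation}
for $t\le t'\le T$, and every input $u$ with state $x$ satisfies
\begin{equation}\label{eq:squares}
  J_0(v,u)=(X(0)v,v)+\int_0^T\norm{u+\Bc^*Xx}_U^2\dd t .
\end{equation}

Let $\Oc_t\colon L^2\to L^2(t,T;Z)$ map $v$ to the free output $\Cc(\cdot) E(\cdot,t)v$. By \eqref{eq:decay}, the map from $u$ to $y$ with $v=0$ has norm at most $b:=\norm{\Bc}\norm{\Cc}/\mu$. Hence $\norm{\Oc_tv}\le\norm{y}+b\norm{u}$ for every $u$, the norms being those of $L^2$ in time. Together with the choice $u=0$, this gives
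\begin{equation}\label{eq:sandwich}
  X(t)\ge(1+b^2)^{-1}\Oc_t^*\Oc_t, \qquad\text{and}\qquad X(t)\le\Oc_t^*\Oc_t\quad\text{if }\Gc=0 .
\end{equation}

\section{Space-time discretization}\label{sec:discr}
Fix $p\ge2$ and $H\in(0,1]$. Let $\tau=H^2$ and $t_n=n\tau$, and suppose that $T=t_M$ for an integer $M$. The localization is governed by a power of two $\ell\ge4$.

\subsection{The multiscale spaces}
Divide $\R^d$ into a grid of open cubes $Q$ of side $\rho=\sqrt\beta\,\ell H$. The nonempty sets $K=\Omega\cap Q$ are called cells. The patch of $K$ is $\omega_K=\Omega\cap3Q$, where $3Q$ is the concentric cube of side $3\rho$. Almost every point lies in at most $3^d$ patches. With $E_K=E_{\omega_K}$ and $1_K$ denoting multiplication by the indicator function, we define the row and column localizations
\[
  \Er(t,s)=\sum_K1_KE_K(t,s), \qquad \Ec(t,s)=\sum_KE_K(t,s)1_K .
\]
Both equal the identity for $t=s$.

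For the dyadic lags $j=1,2,4,\dots,\ell$ we use the tolerances
\begin{equation}\label{eq:tol}
  \delta_j=3^{-d/2}2^{-2p-4}j^{-p}\quad(j<\ell), \qquad \delta_\ell=\e^{-\ell}.
\end{equation}
For each such $j$, select
\begin{itemize}
\item the left singular functions of $E_K(t_n,t_{n-j})$ with singular values above $\delta_j$, and
\item the right singular functions of $E_K(t_{n+j},t_n)$ with singular values above $\delta_j$.
\end{itemize}
These operators are compact by Lemma~\ref{lem:sv} below. The first family describes what can arrive at time $t_n$ from the past, and the second what can be felt in the future. Let $V_n(K)$ be the span of the restrictions to $K$ of all the selected functions. The multiscale space at time $t_n$ is the orthogonal sum
\[
  V_n=\bigoplus_KV_n(K)\subset L^2,
\]
and $\Pi_n$ denotes the orthogonal projection onto it.

\begin{assumption}\label{ass:ell}
With $\eta:=4\cdot3^{d/2}\e^{-\ell/8}$, we have $\eta(1+\ell)^p\tau^{-p-1}\le c_0$. Here $c_0\in(0,1]$ is a sufficiently small constant that depends only on $p$ and $\mu$.
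\end{assumption}

The assumption holds whenever $\ell\ge C_0\log(2/H)$, with $C_0=C_0(d,p,\mu)$. We may thus take $\ell=O(\log(2/H))$.

\subsection{The coarse Riccati equation}
We regard operators on $V_n$ as operators on $L^2$ that vanish on $V_n^\perp$. Define
\begin{align*}
  A_n&=\Pi_{n+1}\Ec(t_{n+1},t_n)\Pi_n, \\
  \Gamma_nu&=\int_{t_n}^{t_{n+1}}\Pi_{n+1}\Er(t_{n+1},s)\Bc(s)u(s)\dd s, \qquad S_n=\Gamma_n\Gamma_n^*,\\
  W_n&=\int_{t_n}^{t_{n+1}}\Pi_n\Ec(s,t_n)^*\Cc(s)^*\Cc(s)\Ec(s,t_n)\Pi_n\dd s,
\end{align*}
where $\Gamma_n$ acts on $L^2(t_n,t_{n+1};U)$. The coarse Riccati equation is the recursion
\begin{equation}\label{eq:coarse}
  X_M=\Pi_M\Gc\Pi_M, \qquad X_n=W_n+A_n^*(I+X_{n+1}S_n)^{-1}X_{n+1}A_n .
\end{equation}
It is well defined, because all $X_n$ and $S_n$ are positive semidefinite. The approximation to $X(t)$ is
\begin{equation}\label{eq:XH}
  X_H(t)=\Er(t_n,t)^*X_n\Er(t_n,t), \qquad n=\lceil t/\tau\rceil .
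\end{equation}

The underlying coarse evolution operator is defined as follows. Put $A(m,m)=\Pi_m$ and $A(n,m)=A_{n-1}\cdots A_m$ for $n>m$. For $0\le s\le t\le T$, let $m=\lceil s/\tau\rceil$ and $n=\lfloor t/\tau\rfloor$, and set
\begin{equation}\label{eq:Et}
  \Et(t,s)=\begin{cases}\Ec(t,t_n)\,A(n,m)\,\Er(t_m,s), & m\le n,\\ 0,& m>n.\end{cases}
\end{equation}

\section{Error analysis}\label{sec:errors}
In this section, $C$ may depend on $d$, $p$, $\mu$, $\norm{\Bc}$, $\norm{\Cc}$ and $\norm{\Gc}$, but on nothing else. In particular, it is independent of $H$, $\ell$, $T$ and $\beta$. We use the weights
\[
  w_j=(1+j)^{-p}, \qquad \chi(r)=(1+r/\tau)^{-p}.
\]
Splitting the sum at $i=j/2$ and using $\sum_iw_i<2$ gives the first of the elementary bounds
\begin{equation}\label{eq:elem}
  \sum_{i=0}^jw_iw_{j-i}\le2^{p+2}w_j, \qquad (1+j)^q\e^{-\mu\tau j/2}\le C\tau^{-q}\quad(0\le q\le p+1).
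\end{equation}

\subsection{Preliminaries}
The first lemma replaces the spectral decomposition of the autonomous case. Its proof is the volume argument of~\cite{CF}.

\begin{lemma}\label{lem:sv}
There is a constant $c_d>0$, depending only on $d$, such that for all open $\omega\subset\Omega$, $t>s$ and $k\ge1$,
\[
  s_k\big(E_\omega(t,s)\big)\le\exp\big(-c_d\,\alpha(t-s)(k/|\omega|)^{2/d}\big).
\]
Thus at most $|\omega|\big(\log\delta^{-1}/(c_d\alpha(t-s))\big)^{d/2}$ singular values exceed $\delta\in(0,1)$.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_k$ be orthonormal in $L^2(\omega)$, and let $G(r)$ be the Gram matrix of $x_i(r)=E_\omega(r,s)v_i$. Suppose that $\det G(t)>0$. Linear dependence is preserved forward in time, so $\det G>0$ on $[s,t]$. The matrix $G$ is absolutely continuous, with $G_{il}'=-2a(r;x_i,x_l)$. If $e_1,\dots,e_k$ is an orthonormal basis of the span of the $x_i(r)$, then for almost every $r$,
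\[
  (\log\det G)'=\operatorname{tr}(G^{-1}G')=-2\sum_{i=1}^ka(r;e_i,e_i)\le-2\alpha\sum_{i=1}^k\norm{\nabla e_i}^2 .
\]
The last sum is at least the sum of the first $k$ Dirichlet eigenvalues of $\omega$. By the Li--Yau inequality~\cite{LY}, this is at least $c_dk^{1+2/d}|\omega|^{-2/d}$. The smallest eigenvalue of $G(t)$ is therefore at most
\[
  (\det G(t))^{1/k}\le\exp\big(-2c_d\alpha(t-s)(k/|\omega|)^{2/d}\big).
\]
This is trivially true also if $\det G(t)=0$. The max-min principle gives the claim.
\end{proof}

Localization follows from an energy estimate with exponential weights, in the manner of Davies~\cite{Davies}.

\begin{lemma}\label{lem:loc}
For $0\le t-s\le\ell\tau$, we have $\norm{E(t,s)-\Er(t,s)}\le\eta$ and $\norm{E(t,s)-\Ec(t,s)}\le\eta$.
\end{lemma}

\begin{proof}
The second bound is the adjoint counterpart of the first. Let $\norm v=1$ and $z_K(r)=E(r,s)v-E_K(r,s)v$. In $\omega_K$, this function solves the homogeneous equation with zero initial value. By contractivity and the bounded overlap, $\sum_K\norm{z_K(r)}_{L^2(\omega_K)}^2\le4\cdot3^d$.

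Set $\gamma=1/(4\sqrt\beta H)$ and $\zeta_K=\exp\big(\gamma\operatorname{dist}(\cdot,\R^d\setminus3Q)\big)-1$. Then $\zeta_K^2z_K\in H^1_0(\omega_K)$ is an admissible test function, and $|\nabla\zeta_K|\le\gamma(\zeta_K+1)$. Since $a(r;z,\zeta^2z)=a(r;\zeta z,\zeta z)-\int z^2\kappa\nabla\zeta\cdot\nabla\zeta$, we get
\[
  \frac{\mathrm d}{\mathrm dr}\norm{\zeta_Kz_K}^2\le2\beta\norm{z_K\nabla\zeta_K}^2\le\frac1{4\tau}\Big(\norm{\zeta_Kz_K}^2+\norm{z_K}_{L^2(\omega_K)}^2\Big).
\]
Summation over $K$ and Gr\"onwall's lemma give $\sum_K\norm{\zeta_Kz_K(t)}^2\le4\cdot3^d\e^{\ell/4}$. On $K$ we have $\zeta_K\ge\e^{\gamma\rho}-1\ge\frac12\e^{\ell/4}$. Hence $\sum_K\norm{z_K(t)}_{L^2(K)}^2\le16\cdot3^d\e^{-\ell/4}=\eta^2$.
\end{proof}

The next lemma shows that the spaces are small, and yet accurate at every lag.

\begin{lemma}\label{lem:spaces}
There is a constant $C_1=C_1(d,p)$ such that for all $n$ and $K$,
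\begin{equation}\label{eq:dim}
  \dim V_n\le C_1|\Omega|\,\alpha^{-d/2}H^{-d}, \qquad \dim V_n(K)\le C_1(\beta/\alpha)^{d/2}\ell^d .
\end{equation}
Under Assumption~\ref{ass:ell}, with $\vartheta=2^{-p-3}$, we have for all $n$ and all integers $j\ge1$ that
\begin{equation}\label{eq:approx}
  \norm{(I-\Pi_n)E(t_n,t_{n-j})}\le\vartheta w_j, \qquad \norm{E(t_{n+j},t_n)(I-\Pi_n)}\le\vartheta w_j .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sv},
\[
  \dim V_n(K)\le2|\omega_K|(c_d\alpha\tau)^{-d/2}\sum_{j=1,2,4,\dots,\ell}\big(j^{-1}\log\delta_j^{-1}\big)^{d/2}.
\]
The term $j=\ell$ equals one. The other terms are $O\big((j^{-1}\log 2j)^{d/2}\big)$, so the dyadic sum is bounded in terms of $d$ and $p$. Now \eqref{eq:dim} follows from $\sum_K|\omega_K|\le3^d|\Omega|$ and $|\omega_K|\le(3\rho)^d$.

It suffices to prove the first bound in \eqref{eq:approx}, as the second is its adjoint counterpart. Let $i\le\ell$ be dyadic. Truncating the singular value decomposition and restricting to $K$ shows that $1_KE_K(t_n,t_{n-i})v$ is within $\delta_i\norm v_{L^2(\omega_K)}$ of $V_n(K)$. We sum the squares over $K$ and apply Lemma~\ref{lem:loc} to get
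\[
  \norm{(I-\Pi_n)E(t_n,t_{n-i})}\le3^{d/2}\delta_i+\eta .
\]
Given $j$, let $i$ be the largest dyadic number not exceeding $\min(j,\ell)$. Factoring the evolution operator at $t_{n-i}$ gives
\[
  \norm{(I-\Pi_n)E(t_n,t_{n-j})}\le(3^{d/2}\delta_i+\eta)\,\e^{-\mu\tau(j-i)} .
\]
If $j<\ell$, then $1+j\le2i$, so $3^{d/2}\delta_i\le\frac12\vartheta w_j$. Moreover $\eta\le c_0(1+\ell)^{-p}\le\frac12\vartheta w_j$ for small $c_0$. If $j\ge\ell$, the right-hand side divided by $w_j$ is at most
\[
  2\eta(1+\ell)^p(1+j-\ell)^p\e^{-\mu\tau(j-\ell)}\le C\eta(1+\ell)^p\tau^{-p}\le Cc_0 ,
\]
by \eqref{eq:elem}. This is at most $\vartheta$ for small $c_0$.
\end{proof}

\subsection{The state equation}
The coarse model discards a part of the state in each of the $T/H^2$ steps. We now show that these errors do not accumulate.

\begin{theorem}\label{thm:state}
Under Assumptions~\ref{ass:data} and~\ref{ass:ell}, we have for $0\le s\le t\le T$ that
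\[
  \norm{E(t,s)-\Et(t,s)}\le C\big(1+(t-s)/H^2\big)^{-p}.
\]
\end{theorem}

\begin{proof}
Abbreviate $E(n,m)=E(t_n,t_m)$. We first replace $A_n$ by $F_n=\Pi_{n+1}E(n+1,n)\Pi_n$, and define $F(n,m)$ in the same way as $A(n,m)$. Fix $m$ and $v$ with $\norm v=1$, and let $x_n=F(n,m)v$. The discarded parts are
\[
  r_m=(I-\Pi_m)v, \qquad r_n=(I-\Pi_n)E(n,n-1)x_{n-1}\quad(n>m).
\]
By induction on $n$,
\begin{equation}\label{eq:duhamel}
  E(n,m)v-x_n=\sum_{i=m}^nE(n,i)r_i .
\end{equation}
Apply $I-\Pi_n$, which annihilates $x_n$ and leaves $r_n$ unchanged. The first bound in \eqref{eq:approx} yields
\[
  \norm{r_n}\le w_{n-m}+\vartheta\sum_{i=m}^{n-1}w_{n-i}\norm{r_i}, \qquad n\ge m .
\]
Since $2^{p+2}\vartheta=\frac12$, induction and \eqref{eq:elem} give $\norm{r_n}\le2w_{n-m}$. We insert this into \eqref{eq:duhamel}, write $r_i=(I-\Pi_i)r_i$, and use the second bound in \eqref{eq:approx}. The result is
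\begin{equation}\label{eq:ideal}
  \norm{E(n,m)-F(n,m)}\le2\sum_{i=m}^nw_{n-i}w_{i-m}\le2^{p+3}w_{n-m}.
\end{equation}

Next, $\norm{F_n}\le\e^{-\mu\tau}$, and $\norm{A_n-F_n}\le\eta\le c_0\tau$ by Lemma~\ref{lem:loc}. For small $c_0$ we thus have $\norm{A_n}\le\e^{-\mu\tau/2}$. With $j=n-m$, telescoping and \eqref{eq:elem} give
\[
  \norm{A(n,m)-F(n,m)}\le j\eta\,\e^{-\mu\tau(j-1)/2}\le C\eta\tau^{-p-1}w_j\le Cw_j .
\]
Hence $\norm{E(n,m)-A(n,m)}\le Cw_j$.

Finally, let $m$ and $n$ be as in \eqref{eq:Et}. If $m>n$, then $t-s<\tau$ and the claim is trivial. Otherwise we write $E(t,s)=E(t,t_n)E(n,m)E(t_m,s)$ and replace the three factors one at a time. By Lemma~\ref{lem:loc} and \eqref{eq:decay}, the error is at most $Cw_j+C\eta\e^{-\mu\tau j}\le Cw_j$. Since $j\ge(t-s)/\tau-2$, we have $w_j\le C\chi(t-s)$.
\end{proof}

\begin{remark}
We have $\int_0^\infty\chi\le H^2$. By Young's inequality, the solution of $\dot x=\Ac x+f$, $x(0)=0$, is therefore approximated by $\int_0^t\Et(t,s)f(s)\dd s$ with an error of at most $CH^2\norm f_{L^q(0,T;L^2)}$ in $L^q(0,T;L^2)$, for every $1\le q\le\infty$.
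\end{remark}

\subsection{The Riccati equation}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:ell}, the operator $X_H(t)$ has rank at most $C_1|\Omega|\alpha^{-d/2}H^{-d}$, and
\[
  \norm{X(t)-X_H(t)}\le C\Big(H^2+\norm\Gc\big(1+(T-t)/H^2\big)^{-p}\Big), \qquad 0\le t\le T .
\]
The constant $C$ depends only on $d$, $p$, $\alpha\lambda_1$, $\norm\Bc$, $\norm\Cc$ and $\norm\Gc$.
\end{theorem}

\begin{proof}
The rank bound is \eqref{eq:dim}. Consider first a grid time $t=t_m$. Given $v$ and $u$, the true state is
\[
  x(r)=E(r,t)v+\int_t^rE(r,s)\Bc(s)u(s)\dd s .
\]
Let $\tilde x$ be defined by the same formula with $\Et$ in place of $E$, and let $\tilde J_t(v,u)$ be the cost \eqref{eq:cost} evaluated along $\tilde x$. By \eqref{eq:Et}, the values $x_n=\tilde x(t_n)$ satisfy
\[
  x_m=\Pi_mv, \qquad x_{n+1}=A_nx_n+\Gamma_nu, \qquad \tilde x(r)=\Ec(r,t_n)x_n\quad(t_n\le r<t_{n+1}).
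\]
The output cost on the $n$th step is thus $(W_nx_n,x_n)$. For self-adjoint $Y\ge0$, the minimum over $u$ of $\norm u^2+\big(Y(z+\Gamma_nu),z+\Gamma_nu\big)$ is $\big((I+YS_n)^{-1}Yz,z\big)$. Dynamic programming and \eqref{eq:coarse} therefore give
\[
  \min_u\tilde J_t(v,u)=(X_mv,v).
\]

Let $\norm v=1$, and write $\norm\cdot_q$ for the norm of $L^q$ in time on $(t,T)$. By \eqref{eq:decay} and Theorem~\ref{thm:state}, both $\norm{E(r,s)}$ and $\norm{\Et(r,s)}$ are bounded by a function of $r-s$ whose norms in $L^1(0,\infty)$ and $L^\infty(0,\infty)$ are at most $C$. Hence
\begin{equation}\label{eq:stab}
  \norm x_2+\sup_r\norm{x(r)}+\norm{\tilde x}_2+\sup_r\norm{\tilde x(r)}\le C(1+\norm u_2).
\end{equation}
Taking $u=0$ shows that both minimal costs are at most $C$. So $\norm{X(t)}+\norm{X_m}\le C$, and both minimizers satisfy $\norm u_2\le C$. The minimizer of $\tilde J_t$ obeys the first-order condition
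\[
  u(s)=-\Bc(s)^*\Big(\int_s^T\Et(r,s)^*\Cc(r)^*\Cc(r)\tilde x(r)\dd r+\Et(T,s)^*\Gc\tilde x(T)\Big),
\]
so \eqref{eq:stab} gives $\norm u_\infty\le C$. The same argument applies to the minimizer of $J_t$.

Let $u$ be either of the two minimizers. Split $x-\tilde x=z_1+z_2$, where $z_1$ is the contribution of $v$ and $z_2$ that of $u$. Theorem~\ref{thm:state} and $\int_0^\infty\chi\le\tau$ give
\[
  \norm{z_1}_1\le C\tau, \qquad \norm{z_2}_2\le C\tau\norm u_2, \qquad \norm{z_1(T)}\le C\chi(T-t), \qquad \norm{z_2(T)}\le C\tau\norm u_\infty .
\]
Consequently,
\begin{align*}
  |J_t(v,u)-\tilde J_t(v,u)|
  &\le\norm\Cc^2\big(\norm{z_1}_1\norm{x+\tilde x}_\infty+\norm{z_2}_2\norm{x+\tilde x}_2\big)\\
  &\quad+\norm\Gc\,\norm{z_1(T)+z_2(T)}\,\norm{x(T)+\tilde x(T)}\\
  &\le C\big(\tau+\norm\Gc\chi(T-t)\big).
\end{align*}
As this holds at both minimizers, the two minima differ by at most the same amount. The operator $X(t_m)-X_m$ is self-adjoint, so the theorem follows at the grid times.

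For $t_{n-1}<t<t_n$, equation \eqref{eq:mild} with $t'=t_n$ gives $\norm{X(t)-E(t_n,t)^*X(t_n)E(t_n,t)}\le C\tau$. Replacing $E$ by $\Er$ costs at most $C\eta\le C\tau$. It remains to replace $X(t_n)$ by $X_n$ and to note that $\chi(T-t_n)\le2^p\chi(T-t)$.
\end{proof}

\begin{corollary}\label{cor:closed}
Under the same assumptions, there is an $H_0>0$, with the same dependencies as $C$, such that the following holds for $H\le H_0$. If the feedback $u=-\Bc^*X_Hx$ is applied to the true system \eqref{eq:state} with $x(0)=v$, then
\[
  0\le J_0(v,u)-(X(0)v,v)\le C\big(H^4+\norm\Gc^2H^2\big)\norm v^2 .
\]
\end{corollary}

\begin{proof}
The closed loop is a bounded perturbation of \eqref{eq:state}, and so is well posed. Put $J=J_0(v,u)$. As in \eqref{eq:stab}, $\norm x_2^2+\norm x_\infty^2\le C(\norm v^2+J)$. By \eqref{eq:squares}, Theorem~\ref{thm:main} and $\int_0^\infty\chi^2\le H^2$,
\[
  0\le J-(X(0)v,v)\le C\big(H^4+\norm\Gc^2H^2\big)\big(\norm v^2+J\big).
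\]
For small $H$ this first gives $J\le C\norm v^2$, and then the claim.
\end{proof}

\begin{remark}
Suppose that $\Gc=0$ and that the data are given for all positive times. Then $X(t)$ and $X_H(t)$ are bounded and nondecreasing in $T\in\tau\mathbb N$, so they converge strongly as $T\to\infty$. The $O(H^2)$ bound carries over to the limits. This covers infinite-horizon problems, and in particular periodic and algebraic Riccati equations.
\end{remark}

\section{Matrix-valued formulation}\label{sec:matrix}
Choose an orthonormal basis $\{\varphi^n_i\}$ of $V_n$ in which each function is supported in a single cell $K(n,i)$. For $t_n\le s\le t_{n+1}$, let
\[
  \varphi_i^+(s)=E_{K(n,i)}(s,t_n)\varphi_i^n, \qquad \varphi_i^-(s)=E_{K(n+1,i)}(t_{n+1},s)^*\varphi_i^{n+1}.
\]
Each of these functions is the solution of one forward or backward problem, on one patch and over one coarse step. The operators of Section~\ref{sec:discr} are represented by
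\begin{gather*}
  (\bm A_n)_{ij}=\big(\varphi_j^+(t_{n+1}),\varphi_i^{n+1}\big),\\
  (\bm W_n)_{ij}=\int_{t_n}^{t_{n+1}}(\Cc\varphi_j^+,\Cc\varphi_i^+)_Z\dd s, \qquad
  (\bm S_n)_{ij}=\int_{t_n}^{t_{n+1}}(\Bc^*\varphi_j^-,\Bc^*\varphi_i^-)_U\dd s .
\end{gather*}
There are no mass matrices, and \eqref{eq:coarse} reads
\[
  \bm X_n=\bm W_n+\bm A_n^T(\bm I+\bm X_{n+1}\bm S_n)^{-1}\bm X_{n+1}\bm A_n, \qquad (\bm X_M)_{ij}=(\Gc\varphi^M_j,\varphi_i^M).
\]
This is the Riccati equation of a discrete-time LQR problem. The matrix $\bm A_n$ couples only neighbouring cells, so by \eqref{eq:dim} it has $O((\beta/\alpha)^{d/2}\ell^d)$ nonzero entries per row. For $t_n<t\le t_{n+1}$, the feedback of Corollary~\ref{cor:closed} is
\[
  u(t)=-\sum_{i,j}(\bm X_{n+1})_{ij}\,\big(x(t),\varphi_j^-(t)\big)\,\Bc(t)^*\varphi_i^-(t).
\]
The bases, the functions $\varphi_i^\pm$ and the matrices $\bm A_n$ depend on $\kappa$ but not on $\Bc$, $\Cc$ or $\Gc$. They can be computed independently for different cells and time steps.

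\section{Lower bounds}\label{sec:lower}
\subsection{The order cannot be improved}
\begin{proposition}\label{prop:opt}
Let $Z=L^2$, $\Cc=I$ and $t<T$. For every admissible $\kappa$ and all sufficiently large $k$, every operator of rank less than $k$ is at distance at least $ck^{-2/d}$ from $X(t)$. Here $c>0$ depends only on $\Omega$, $\alpha$, $\beta$ and $\norm\Bc$.
\end{proposition}

\begin{proof}
Let $v$ be in the span of the first $k$ Dirichlet eigenfunctions, where $1/(2\beta\lambda_k)\le T-t$. By \eqref{eq:short}, $\norm{E(r,t)v}\ge\frac12\norm v$ for $0\le r-t\le1/(2\beta\lambda_k)$. Then \eqref{eq:sandwich} gives $s_k(X(t))\ge\big(8\beta\lambda_k(1+b^2)\big)^{-1}$. Comparison with a cube inside $\Omega$ shows that $\lambda_k\le Ck^{2/d}$.
\end{proof}

A rank of order $H^{-d}$ thus forces an error of order $H^2$.

\subsection{The space must depend on time}
For a finite-dimensional space $W\subset H^1_0(\Omega)$, let $X_W$ be the solution of the Galerkin approximation to \eqref{eq:DRE}, extended by zero on $W^\perp$. Equivalently, $(X_W(0)v,v)$ is the minimal cost \eqref{eq:cost} for the state $x(t)\in W$ determined by
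\[
  (\dot x,w)+a(t;x,w)=(\Bc u,w), \qquad (x(0),w)=(v,w), \qquad w\in W .
\]
The method of~\cite{MPS} is of this form. Standard finite elements can converge arbitrarily slowly for rough coefficients~\cite{BO}. The next theorem shows that for time-dependent coefficients no choice of $W$ repairs this.

\begin{theorem}\label{thm:fixed}
Let $\Omega=(0,1)^d$, $T=1$, $\Cc=I$, $\Gc=0$ and $\norm\Bc\le1$. There is a constant $c>0$, depending only on $d$, with the following property. For every $N$ there is a scalar coefficient $1\le\kappa\le3$, smooth in space and piecewise constant in time, such that
\[
  \norm{X(0)-X_W(0)}\ge c \qquad\text{for all } W\subset H^1_0(\Omega)\text{ with }\dim W\le N .
\]
\end{theorem}

\begin{proof}
For positive integers $L$ and $m$, let $\kappa=2+\cos(2\pi(m+j)\xi_1)$ on the time interval $((j-1)/L,j/L)$, $j=1,\dots,L$. Denote the corresponding forms by $a_j$, and set
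\[
  \lambda^*=2d\pi^2, \qquad \bar\lambda=\big(\sqrt3+2(d-1)\big)\pi^2 .
\]

\emph{The exact solution.} Fix $L$ and let $m\to\infty$. On each interval, the coefficient is a laminate with homogenized matrix $\operatorname{diag}(\sqrt3,2,\dots,2)$~\cite{BLP}. The resolvents, and hence the semigroups, converge strongly. The first eigenvalue of the homogenized operator is $\bar\lambda$. Testing \eqref{eq:sandwich} with its eigenfunction, and using $b\le1/(d\pi^2)$, we get
\[
  \liminf_{m\to\infty}\norm{X(0)}\ge\Theta:=\frac{1-\e^{-2\bar\lambda}}{2\bar\lambda\,(1+(d\pi^2)^{-2})} .
\]
We have $\bar\lambda/\lambda^*\le1-0.13/d$, $(d\pi^2)^{-2}\le0.011/d$ and $\e^{-2\bar\lambda}\le\e^{-34d}$. It follows that $\Theta>1/(2\lambda^*)$. Fix $\epsilon>0$ such that $\Theta>\e^{2\epsilon}/(2\lambda^*)$.

\emph{The Galerkin solution.} Let $\nu_j$ be the minimum of $a_j(w,w)$ over $w\in W$ with $\norm w=1$. We claim that there is an $L=L(N)$ such that for all $m$ and all $W$ with $\dim W\le N$,
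\begin{equation}\label{eq:claim}
  \frac1L\sum_{j=1}^L(\lambda^*-\nu_j)_+\le\epsilon .
\end{equation}
Given this, the free Galerkin state satisfies $\norm{x(t)}^2\le\e^{2\epsilon-2\lambda^*t}\norm v^2$, so $\norm{X_W(0)}\le\e^{2\epsilon}/(2\lambda^*)$. The theorem then follows by taking $m$ large.

For measurable $D\subset\Omega$, let $\lambda(D)\le\lambda^*$ be the first Dirichlet eigenvalue for the coefficient $2-1_D$. Then $\lambda(D)\to\lambda^*$ as $|D|\to0$. Indeed, if $|D_i|\to0$, a subsequence of the normalized eigenfunctions $\psi_i$ converges weakly in $H^1_0$ and strongly in $L^2$ to some $\psi$. Also $(1-1_{D_i})\nabla\psi_i\rightharpoonup\nabla\psi$ in $L^2$, so that $\liminf\lambda(D_i)\ge2\norm{\nabla\psi}^2\ge\lambda^*$ along the subsequence.

Let $\{e_i\}$ be a basis of $W$ that is orthonormal for $(\nabla\cdot,\nabla\cdot)$. Put $F=\sum_i|\nabla e_i|^2$ and $D=\{F>R\}$. Since $\int F\le N$, we have $|D|\le N/R$. We can thus fix $R=R(N)$ such that $\lambda(D)\ge\lambda^*-\epsilon/2$. Define $\eta_j\ge0$ by
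\[
  \eta_j^2=\sum_{i,l}\Big(\int_{\Omega\setminus D}\cos(2\pi(m+j)\xi_1)\,\nabla e_i\cdot\nabla e_l\dd\xi\Big)^2 .
\]
Bessel's inequality gives $\sum_j\eta_j^2\le\int_{\Omega\setminus D}F^2\le RN$. For $w\in W$,
\[
  a_j(w,w)\ge\int_\Omega(2-1_D)|\nabla w|^2\dd\xi-\eta_j\norm{\nabla w}^2\ge\lambda(D)\norm w^2-\eta_j\,a_j(w,w).
\]
Hence $\nu_j\ge\lambda(D)/(1+\eta_j)\ge\lambda^*-\epsilon/2-\lambda^*\eta_j$. The mean of the $\eta_j$ is at most $(RN/L)^{1/2}$, so \eqref{eq:claim} holds for large $L$.
\end{proof}

For the same coefficients, Theorem~\ref{thm:main} gives an error $O(N^{-2/d})$ with moving spaces of dimension at most $N$.

\section{Low-rank structure}\label{sec:rank}
We now take $\Gc=0$ and finitely many time-independent outputs,
\begin{equation}\label{eq:outputs}
  \Cc v=\big((v,c_1),\dots,(v,c_q)\big)\in\R^q .
\end{equation}
Let $\dot H^\sigma$ be the domain of $(-\Delta)^{\sigma/2}$, so that $\dot H^0=L^2$ and $\dot H^1=H^1_0(\Omega)$. In this section, constants may depend on $\Omega$, $\alpha$, $\beta$, $q$ and the norms of the $c_i$.

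\subsection{Decay of the eigenvalues}
We use Aronson's estimate~\cite{Aronson}, which passes from $\R^d$ to $\Omega$ by the comparison principle. It states that $E(t,s)$ has an integral kernel that is bounded in modulus by $C(t-s)^{-d/2}\exp\big(-|\xi-z|^2/(C(t-s))\big)$, where $C=C(d,\alpha,\beta)$.

\begin{lemma}\label{lem:HS}
Let $g$ be a measurable vector field with $|g(\xi,s)|\le\bar g(\xi)$, where $\bar g\in L^2$. For every $r>0$, the operator
\[
  v\mapsto\big(g(\cdot),\nabla E(\cdot,r)v\big), \qquad L^2\to L^2(2r,4r),
\]
has Hilbert--Schmidt norm at most $C\norm{\bar g}$, with $C$ independent of $r$.
\end{lemma}

\begin{proof}
Write $E(2r,r)v=\int_\Omega v(z)\gamma_z\dd z$, where $\gamma_z\in L^2$ is the kernel with source point $z$. Let $x_z(s)=E(s,2r)\gamma_z$. The operator in question has the kernel $(s,z)\mapsto(g(s),\nabla x_z(s))$.

Put $\zeta_z(\xi)=\exp(|\xi-z|/\sqrt r)$. Aronson's estimate gives $\norm{\zeta_z\gamma_z}^2\le Cr^{-d/2}$. Testing the equation with $\zeta_z^2x_z$ yields
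\[
  \frac{\mathrm d}{\mathrm ds}\norm{\zeta_zx_z}^2+\alpha\norm{\zeta_z\nabla x_z}^2\le\frac{4\beta}r\norm{\zeta_zx_z}^2,
\]
and so $\int_{2r}^{4r}\norm{\zeta_z\nabla x_z}^2\dd s\le Cr^{-d/2}$. The squared Hilbert--Schmidt norm is therefore at most
\[
  \int_\Omega\norm{\zeta_z^{-1}\bar g}^2\int_{2r}^{4r}\norm{\zeta_z\nabla x_z}^2\dd s\dd z
  \le Cr^{-d/2}\int_\Omega\int_\Omega\e^{-2|\xi-z|/\sqrt r}\,\bar g(\xi)^2\dd\xi\dd z\le C\norm{\bar g}^2 . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rank}
Let $\Gc=0$, and let $\Cc$ be given by \eqref{eq:outputs} with $c_i\in\dot H^\sigma$, $0\le\sigma\le1$. Then
\[
  s_k(X(t))\le Ck^{-1-(1+\sigma)(1+2/d)}, \qquad k\ge1,
\]
with $C$ independent of $t$, $T$, $\Bc$ and the variations of $\kappa$. The exponent is $2+2/d$ for $\sigma=0$ and $3+4/d$ for $\sigma=1$.
\end{theorem}

\begin{proof}
By \eqref{eq:sandwich} and a shift in time, it is enough to consider a single weight $c$ and the operator $\Oc\colon v\mapsto(E(\cdot,0)v,c)$ with values in $L^2(0,\infty)$. With $\theta=(1+\sigma)/2$, we must show that $s_n(\Oc)\le Cn^{-\theta(1+2/d)-1/2}$.

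The part of $\Oc$ on the interval $(2r,4r)$ is $O_rE(r,0)$, where $O_rv=(E(\cdot,r)v,c)$. Let $P$ be the orthogonal projection onto functions that are constant on each of $k$ subintervals of length $h=2r/k$. Split $c=c'+c''$ into the components with Dirichlet eigenvalues at most $1/h$ and above $1/h$. Then $\norm{\nabla c'}\le Ch^{\theta-1}$, and $g=\nabla(-\Delta)^{-1}c''$ satisfies $\norm g\le Ch^\theta$. For $x=E(\cdot,r)v$ we have
\[
  \frac{\mathrm d}{\mathrm ds}(x,c')=-(\kappa\nabla c',\nabla x), \qquad (x,c'')=(g,\nabla x).
\]
Apply Lemma~\ref{lem:HS} to both expressions, and Poincar\'e's inequality in time to the first. This shows that $(I-P)O_r$ has Hilbert--Schmidt norm at most $Ch^\theta$. Since $P$ has rank $k$, we get $s_{2k}(O_r)\le Ch^\theta k^{-1/2}$. Together with Lemma~\ref{lem:sv}, this gives
\begin{equation}\label{eq:block}
  s_{3k}\big(O_rE(r,0)\big)\le Cr^\theta k^{-\theta-1/2}\exp(-rk^{2/d}/C).
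\end{equation}

Given $n$, let $r_j=2^jn^{-2/d}$ for $j\in\Z$, so that the intervals $(2r_j,4r_j)$ partition $(0,\infty)$. For $j^2<n$, we use \eqref{eq:block} with $k_j=\lfloor n/(1+j^2)\rfloor\ge n/(2+2j^2)$. The ranks $3k_j$ sum to less than $10n$, and the errors sum to at most
\[
  Cn^{-\theta(1+2/d)-1/2}\sum_{j\in\Z}2^{j\theta}(1+j^2)^{\theta+1/2}\exp\big(-2^j(1+j^2)^{-2/d}/C\big).
\]
The series converges. The remaining times are either below $C2^{-\sqrt n}$ or above $2^{\sqrt n}n^{-2/d}$. By \eqref{eq:decay}, the corresponding parts of $\Oc$ have norms that decay faster than any power of $n$. Hence $s_{10n}(\Oc)\le Cn^{-\theta(1+2/d)-1/2}$.
\end{proof}

\subsection{Sharpness}
In the following construction, the coefficient reads off a different Fourier mode of the state in each of many short time slots.

\begin{theorem}\label{thm:ranksharp}
Let $\Omega=(0,1)^d$, $\Gc=0$ and $\Cc v=(v,c)$, where $c$ is the first Dirichlet eigenfunction. There is a scalar coefficient $1\le\kappa\le3$ such that, for every $T>0$ and every bounded $\Bc$,
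\[
  \limsup_{k\to\infty}\,k^{3+4/d}s_k(X(0))>0 .
\]
\end{theorem}

\begin{proof}
For $m\in\mathbb N^d$, let
\[
  e_m=\prod_i\sqrt2\sin(\pi m_i\xi_i), \quad \Lambda_m=\pi^2|m|^2, \quad \psi_m=\prod_i\cos(\pi m_i\xi_i), \quad D_mw=\nabla\cdot(\psi_m\nabla w).
\]
Then $c=e_{\one}$, with $\one=(1,\dots,1)$. Fix a large integer $\nu$ and consider the $n=\nu^d$ indices $m\in(3\Z)^d$ with $3\nu\le m_i<6\nu$. Divide $(0,\nu^{-2})$ into $n$ slots $I_m$ of length $h=\nu^{-2}/n$. On $I_m$, put
\[
  \kappa_\nu=2+\varsigma(t)\psi_m ,
\]
where $\varsigma=1$ on the first half of each slot and $\varsigma=-1$ on the second half. The function $g(t)=\int_0^t\varsigma$ is a tent of height $h/2$ on each slot. Below, constants depend only on $d$.

The operator $D_m$ is symmetric. It maps sine polynomials of degree $O(\nu)$ to sine polynomials of degree $O(\nu)$, with norm $O(\nu^2)$, and $\norm{D_mc}\le C\nu$. Integration by parts gives
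\[
  (D_me_l,c)=-\tfrac12(\Lambda_l+\Lambda_{\one}-\Lambda_m)\int_\Omega\psi_me_lc\dd\xi .
\]
For two of our indices $m$ and $m'$, and $l=m'+\one$, the last integral is $2^{-d}$ if $m=m'$ and zero otherwise. Thus
\begin{equation}\label{eq:read}
  (D_me_{m'+\one},c)=\gamma_m\delta_{mm'}, \qquad |\gamma_m|=2^{-d}\pi^2\Big(d+\sum_im_i\Big)\ge\nu/C .
\end{equation}

Let $v=\sum_ma_me_{m+\one}$ with $\sum_m a_m^2=1$, and let $x$ be the free state for $\kappa_\nu$ with $x(0)=v$. Put $x_0=\e^{2t\Delta}v$ and $z=x_0+gD_mx_0$ on $I_m$. The function $z$ is continuous in time, $z(0)=v$, and
\[
  f:=\dot z-2\Delta z-\varsigma D_mz=g\,\big(2D_m\Delta-2\Delta D_m-\varsigma D_m^2\big)x_0 .
\]
We have $\norm f\le Ch\nu^4$, so $\norm{x-z}\le Ch\nu^2=C/n$ on $(0,\nu^{-2})$. Moving the outermost operator in each term onto $c$ shows that $|(f,c)|\le Ch\nu^3=C\nu/n$. Hence
\[
  \Big|\frac{\mathrm d}{\mathrm dt}(x-z,c)\Big|=\big|(x-z,\,2\Delta c+\varsigma D_mc)-(f,c)\big|\le C\nu/n .
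\]
Let $P$ be the orthogonal projection in $L^2(0,\nu^{-2})$ onto functions that are constant on each slot. The last bound gives
\[
  \norm{(I-P)(x-z,c)}_{L^2(0,\nu^{-2})}\le C\nu h^{3/2}n^{-1/2}.
\]

On the other hand, \eqref{eq:read} shows that $(z,c)=\gamma_ma_mg(t)\exp(-2\Lambda_{m+\one}t)$ on $I_m$. The exponential is at least $1/C$, and it varies by $O(1/n)$ over the slot. The distance in $L^2(I_m)$ from $g$ to the constants is $h^{3/2}/\sqrt{48}$. Therefore $\norm{(I-P)(z,c)}_{L^2(0,\nu^{-2})}\ge\nu h^{3/2}/C$ for large $\nu$. Combining the two estimates, we find for large $\nu$ that
\begin{equation}\label{eq:obs}
  \norm{(x,c)}_{L^2(0,\nu^{-2})}^2\ge\nu^2h^3/C=n^{-3-4/d}/C
\end{equation}
for all unit vectors $v$ in an $n$-dimensional space.

It remains to combine different values of $\nu$. Choose $\nu_1<\nu_2<\cdots$, and let $\kappa=\kappa_{\nu_i}$ on $(\nu_{i+1}^{-2},\nu_i^{-2})$ and $\kappa=2$ at all other times. Consider the initial values used for $\nu_i$. By \eqref{eq:short} and contractivity, the free states for $\kappa$ and for $\kappa_{\nu_i}$ differ by at most $C\nu_i/\nu_{i+1}$ on $(0,\nu_i^{-2})$. If the sequence grows fast enough, \eqref{eq:obs} therefore holds for $\kappa$ and every $\nu_i$, with a larger $C$. Now \eqref{eq:sandwich} and the max-min principle complete the proof.
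\end{proof}

\begin{remark}
For $\Gc=0$ and $c_i\in H^1_0$, Theorems~\ref{thm:main} and~\ref{thm:rank} show that $X_H(t)$ can be truncated to rank $O(H^{-2d/(3d+4)})$ without losing the order $H^2$. In two dimensions this is $O(H^{-2/5})$. Low-rank storage thus remains worthwhile. By Theorem~\ref{thm:ranksharp}, however, the rank cannot in general be polylogarithmic in the tolerance, as it is in the autonomous case.
\end{remark}

\section{Generalizations and future work}\label{sec:future}
\subsection{Discretization of the local problems}
We have assumed that the local evolution problems and their singular value decompositions are solved exactly. In practice they must be discretized on a mesh that resolves $\kappa$ within each patch and time window, and randomized range finders as in~\cite{SSM} are natural candidates for computing the bases. That step is not analysed here, and we report no numerical experiments. The tolerances \eqref{eq:tol} were chosen to keep the proofs short, and the constant $C_1$ is not optimized.

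\subsection{Boundary control and systems}
Lemmas~\ref{lem:sv} and~\ref{lem:loc} use only energy estimates, so we expect the results of Section~\ref{sec:errors} to extend to coercive parabolic systems. The proof of Theorem~\ref{thm:rank} relies on Gaussian bounds and is specific to scalar equations. Boundary control and observation lead to unbounded operators $\Bc$ and $\Cc$, which our analysis does not cover.

\subsection{Intermediate regularity}
We have shown the exponent in Theorem~\ref{thm:rank} to be sharp only for $\sigma=1$. It would also be of interest to know how the decay improves, towards the root-exponential rate of~\cite{Stillfjord}, as $\kappa$ gains smoothness in time.

\begin{thebibliography}{99}

\bibitem{Aronson}
D.~G. Aronson, \emph{Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa (3), 22 (1968), pp.~607--694.

\bibitem{BL}
I.~Babu\v{s}ka and R.~Lipton, \emph{Optimal local approximation spaces for generalized finite element methods with application to multiscale problems}, Multiscale Model. Simul., 9 (2011), pp.~373--406.

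\bibitem{BO}
I.~Babu\v{s}ka and J.~E. Osborn, \emph{Can a finite element method perform arbitrarily badly?}, Math. Comp., 69 (2000), pp.~443--462.

\bibitem{BBSS}
B.~Baran, P.~Benner, J.~Saak, and T.~Stillfjord, \emph{Numerical methods for closed-loop systems with non-autonomous data}, preprint, 2024.

\bibitem{BMV}
S.~Bechtel, C.~Mooney, and M.~Veraar, \emph{Counterexamples to maximal regularity for operators in divergence form}, Arch. Math., 123 (2024), pp.~199--209.

\bibitem{BLP}
A.~Bensoussan, J.-L. Lions, and G.~Papanicolaou, \emph{Asymptotic Analysis for Periodic Structures}, North-Holland, Amsterdam, 1978.

\bibitem{CF}
P.~Constantin and C.~Foias, \emph{Global Lyapunov exponents, Kaplan--Yorke formulas and the dimension of the attractors for 2D Navier--Stokes equations}, Comm. Pure Appl. Math., 38 (1985), pp.~1--27.

\bibitem{CP}
R.~Curtain and A.~J. Pritchard, \emph{The infinite-dimensional Riccati equation for systems defined by evolution operators}, SIAM J. Control Optim., 14 (1976), pp.~951--983.

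\bibitem{Davies}
E.~B. Davies, \emph{Explicit constants for Gaussian upper bounds on heat kernels}, Amer. J. Math., 109 (1987), pp.~319--333.

\bibitem{Gibson}
J.~S. Gibson, \emph{The Riccati integral equations for optimal control problems on Hilbert spaces}, SIAM J. Control Optim., 17 (1979), pp.~537--565.

\bibitem{HSA}
E.~Hansen, T.~Stillfjord, and T.~\r{A}berg, \emph{Convergence analysis of a full discretization of operator-valued differential Riccati equations}, arXiv:2604.25411, 2026.

\bibitem{KK}
M.~Kroller and K.~Kunisch, \emph{Convergence rates for the feedback operators arising in the linear quadratic regulator problem governed by parabolic equations}, SIAM J. Numer. Anal., 28 (1991), pp.~1350--1385.

\bibitem{LY}
P.~Li and S.-T. Yau, \emph{On the Schr\"odinger equation and the eigenvalue problem}, Comm. Math. Phys., 88 (1983), pp.~309--318.

\bibitem{Lions}
J.-L. Lions, \emph{Optimal Control of Systems Governed by Partial Differential Equations}, Springer, Berlin, 1971.

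\bibitem{LMM}
P.~Ljung, R.~Maier, and A.~M\r{a}lqvist, \emph{A space-time multiscale method for parabolic problems}, Multiscale Model. Simul., 20 (2022), pp.~714--740.

\bibitem{MPS}
A.~M\r{a}lqvist, A.~Persson, and T.~Stillfjord, \emph{Multiscale differential Riccati equations for linear quadratic regulator problems}, SIAM J. Sci. Comput., 40 (2018), pp.~A2406--A2426; arXiv:1706.04380.

\bibitem{MP}
A.~M\r{a}lqvist and D.~Peterseim, \emph{Localization of elliptic multiscale problems}, Math. Comp., 83 (2014), pp.~2583--2603.

\bibitem{MPSaak}
E.~Mancinelli, D.~Palitta, and J.~Saak, \emph{On the solution of large-scale non-autonomous differential Riccati equations: a numerical study}, arXiv:2606.17744, 2026.

\bibitem{OZ}
H.~Owhadi and L.~Zhang, \emph{Homogenization of parabolic equations with a continuum of space and time scales}, SIAM J. Numer. Anal., 46 (2007), pp.~1--36.

\bibitem{SR}
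H.~Sandberg and A.~Rantzer, \emph{Balanced truncation of linear time-varying systems}, IEEE Trans. Automat. Control, 49 (2004), pp.~217--229.

\bibitem{SS}
J.~Schleu\ss{} and K.~Smetana, \emph{Optimal local approximation spaces for parabolic problems}, Multiscale Model. Simul., 20 (2022), pp.~551--582.

\bibitem{SSM}
J.~Schleu\ss, K.~Smetana, and L.~ter Maat, \emph{Randomized quasi-optimal local approximation spaces in time}, SIAM J. Sci. Comput., 45 (2023), pp.~A1066--A1096.

\bibitem{Stillfjord}
T.~Stillfjord, \emph{Singular value decay of operator-valued differential Lyapunov and Riccati equations}, SIAM J. Control Optim., 56 (2018), pp.~3598--3618.

\end{thebibliography}
\end{document}
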